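# Exact Quadratic Optimal Transport in Three Dimensions in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared Wasserstein distance is a standard way to compare point clouds, and many point clouds lie in $\mathbb R^3$. For worst-case sets of $n$ points, known exact algorithms do not get below $n^{3/2}$ time. We give a deterministic algorithm that computes an exact optimal plan between arbitrary weighted point sets in $\mathbb R^3$ in $n^{1+o(1)}$ time, when coordinates and masses are polynomially bounded integers. The main ingredient is a covering theorem for the pairs on which a dual solution is nearly tight. It lets us approximate all reduced costs by distances in a network of almost-linear size, after which logarithmically many minimum-cost flows give the optimum. The same running time in $\mathbb R^4$ would give an almost-linear algorithm for Hopcroft's problem on polynomially bounded integers.

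## 1 Introduction

Shape matching, generative modelling of point clouds and color transfer all compare distributions on $\mathbb R^3$ that are given as weighted point sets (see Peyré and Cuturi, 2019). For probability measures $P$ and $Q$ on finite sets $X$ and $Y$, the squared Wasserstein distance is

$$W_2^2(P,Q)=\min_{\pi}\sum_{x\in X,\,y\in Y}\pi_{xy}\|x-y\|^2,$$

where $\pi$ ranges over nonnegative matrices with marginals $P$ and $Q$. The input has linear size, and so does some optimal $\pi$, but the linear program has quadratically many variables. We ask whether it can be solved in roughly the time needed to read the input, with no assumption on how the points are arranged.

**Definition 1.1** (Instance). An *$(n,\Delta,U)$-instance* in $\mathbb R^d$ consists of sets $X,Y\subseteq\{0,\dots,\Delta\}^d$ with $|X|+|Y|\le n$, and positive integer masses $(p_x)$ and $(q_y)$, each summing to $U$. We assume $\Delta,U\ge2$. A *plan* is a nonnegative matrix with these marginals. To *solve* the instance is to list the nonzero entries of a plan of minimum squared Euclidean cost.

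**Related Work.** Almost-linear minimum-cost flow (Chen et al., 2022; van den Brand et al., 2023) gives $n^{2+o(1)}$ time on the complete bipartite graph. For unit masses, Sharathkumar and Agarwal (2012) obtain $\tilde O(n^{3/2}\Phi(n))$, where $\Phi(n)$ is the cost of a dynamic weighted nearest-neighbor operation. Lahn and Raghvendra (2021) give a faster approximation scheme in the plane. They identify the $n^{3/2}$ barrier for exact geometric matching, in dimension two and above, as a major open question.

Other exact algorithms exploit structure in the input. Gattani et al. (2023) and Raghvendra et al. (2025) treat randomly generated point sets. Jacobs and Phillips (2026) round samples to a regular grid and apply the deterministic flow algorithm to a layered network, which takes $n^{4/3+o(1)}$ time on a full grid of $n$ cells in $\mathbb R^3$. We also combine grid rounding, a layered network and that flow algorithm. Andoni et al. (2026) apply flow algorithms to spanners to approximate Wasserstein distances.

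The closest geometric result is the recent near-linear algorithm for Euclidean minimum spanning trees in $\mathbb R^3$ (arXiv:2612.39536), which also bounds the number of closest red–blue pairs by $O(n\log^{20}n)$. For transport we need to represent all reduced costs, under arbitrary dual weights, in a form that a flow algorithm accepts. Our proof does not use that work.

*Table 1: Quadratic transport with $\Delta,U\le n^{O(1)}$, omitting logarithmic factors.*

| Reference | Input | Guarantee | Time |
|---|---|---|---|
| Chen et al. (2022) | arbitrary | exact | $n^{2+o(1)}$ |
| Sharathkumar and Agarwal (2012) | unit masses | exact | $n^{3/2}\Phi(n)$ |
| Lahn and Raghvendra (2021) | unit masses, $\mathbb R^2$ | factor $1+\zeta$ | $n^{5/4}\,\mathrm{poly}(1/\zeta)$ |
| Jacobs and Phillips (2026) | full grid, $\mathbb R^3$ | exact | $n^{4/3+o(1)}$ |
| **Theorem 4.2** | arbitrary, $\mathbb R^3$ | exact | $n^{1+o(1)}$ |

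**Contributions.** We solve every polynomially bounded instance in $\mathbb R^3$ in $n^{1+o(1)}$ time.

Section 2 proves the geometric statement. The nearly tight pairs of a dual solution can be covered by product sets on which the cost is almost a sum of a function of $x$ and a function of $y$. The overlap of these sets is smaller than any fixed power of the accuracy gained. In the difficult case, the points nearly tight with each $y$ span a two-dimensional convex set. In $\mathbb R^3$ these sets are stacked like pages, and this limits how they can touch.

Section 3 applies the covering theorem recursively to build a sparse network that approximates every reduced cost within a factor of three. Section 4 uses the network to shrink the duality gap geometrically, and then gives the obstruction in dimension four.

Several supporting ideas are borrowed. Lemma 2.4 is a version of Macbeath-region packing (see Abdelkader and Mount, 2018), and our count of corners is the angle argument of Erdős and Szekeres (1960). Repeatedly solving a reweighted problem approximately follows Gabow (1985), Klein and Subramanian (1997) and Sherman (2017). The squaring map in Section 4.1 appears in Erickson (2000).

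### 1.1 Preliminaries

Let $\mathbb B$ be the closed unit ball of $\mathbb R^3$. Constants in $O_a(\cdot)$ may depend on $a$. For an ellipsoid $Z$, we write $cZ$ for its dilation about its own center. For $c'\ge1$,

$$Z\subseteq cZ'\quad\Longrightarrow\quad c'Z\subseteq cc'Z', \tag{1}$$

because $z+c'v=\frac{c'+1}{2}(z+v)-\frac{c'-1}{2}(z-v)$.

**Slack.** A *slack* on finite sets $A,B$ is a function $r(x,y)=f(x)+g(y)-x\cdot y$ that is nonnegative on $A\times B$. Over the plans of an instance, $\sum\pi_{xy}r(x,y)$ differs from half the transport cost by a constant. A plan supported on the zeros of a slack is therefore optimal.

**Twist.** A *block* is a product $A'\times B'\subseteq A\times B$. Its *twist* is

$$\mathrm{tw}(A',B')=\max_{x,x'\in A',\ y,y'\in B'}|(x-x')\cdot(y-y')|.$$

## 2 Covering Nearly Tight Pairs by Blocks of Small Twist

Fix $\varepsilon\in(0,1]$. Constants in this section may depend on it. Let $r$ be a slack on finite sets $A,B\subseteq\mathbb B$, and let $\delta>0$. Call $(x,y)$ an *edge* if $r(x,y)\le\delta$, regarding $A$ and $B$ as the two sides of a bipartite graph.

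Give each block the weight $(\mathrm{tw}+\delta)^\varepsilon$. The *load* of a family of blocks is the largest total weight of the blocks containing any one vertex. For a set $G$ of edges, let $\mathrm{load}(G)$ be the least load of a family covering $G$. This quantity is subadditive in $G$.

**Theorem 2.1.** For every $\varepsilon\in(0,1]$ and $\lambda>0$ there is $\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $A,B,r$ as above, the set of all edges has load at most $\lambda$.

We first extend the slack to $\mathbb B\times\mathbb B$. Put

$$\varphi(x)=\max_{y\in B}\,(x\cdot y-g(y)),\qquad \psi(y)=\max_{x\in\mathbb B}\,(x\cdot y-\varphi(x)),$$

and let $D(x,y)=\varphi(x)+\psi(y)-x\cdot y$. Both $\varphi$ and $\psi$ are convex and 1-Lipschitz, with $\varphi\le f$ on $A$ and $\psi\le g$ on $B$. This gives three properties.

- **[P1]** $D\ge0$ on $\mathbb B\times\mathbb B$, and $D\le\delta$ on edges.
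- **[P2]** $D$ is convex and 2-Lipschitz in each argument.
- **[P3]** $D(\cdot,y)-D(\cdot,y')$ is affine with gradient $y'-y$, and likewise in the other argument. Hence $(x-x')\cdot(y-y')\ge-D(x,y)-D(x',y')$.

Define the convex *sections*

$$F_y=\{z\in\mathbb B:D(z,y)\le2\delta\},\qquad N_x=\{z\in\mathbb B:D(x,z)\le2\delta\}.$$

We ignore vertices without edges, so all sections have nonempty interior.

**Existing Result 2.2** (John, 1948). Every compact convex $K\subset\mathbb R^3$ with nonempty interior contains an ellipsoid $Z$ with $K\subseteq3Z$.

### 2.1 Four Ways to Cover

Below, $G$ is a set of edges, neighbors are taken in $G$, and $\rho\ge\delta$. Properties [P1]–[P3] are symmetric, so each lemma also holds with the sides exchanged.

**Lemma 2.3** (Points). If the neighbors of each $y$ split into $M$ sets of diameter at most $\rho$, then $\mathrm{load}(G)=O(M\rho^\varepsilon)$.

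*Proof.* Partition $A$ by a grid of side $\rho$, and pair each part with its set of neighbors. These blocks have twist $O(\rho)$. Each $x$ lies in one of them, and each $y$ in $O(M)$. ∎

**Lemma 2.4** (Similar bodies). Suppose each $y$ has a convex body $K_y\subseteq\mathbb B$ that contains its neighbors and on which $D(\cdot,y)\le\rho$. Let $\Lambda\ge1$. Suppose the neighbors of each $x$ split into $M$ groups such that

$$K_y-K_y\subseteq\Lambda(K_{y'}-K_{y'})$$

for all $y,y'$ in the same group. Then $\mathrm{load}(G)=O(M\Lambda^{18}\rho^\varepsilon)$.

*Proof.* Let $Z_y$ be a John ellipsoid of $K_y$. Call two ellipsoids *close* if $\frac12Z\subseteq Z'$ and $\frac12Z'\subseteq Z$. Among the $Z_y$, choose a maximal family of representatives no two of which are close. Assign each $y$ to a representative close to $Z_y$. Each representative $Z$ gives one block, formed by its assigned vertices and their neighbors.

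Suppose $y,y'$ are assigned to $Z$. The affine function $D(\cdot,y)-D(\cdot,y')$ takes values in $[-\rho,\rho]$ on $\frac12Z$. By (1), all neighbors in the block lie in $6Z$. The twist is therefore at most $24\rho$.

Each $y$ lies in one block. Now fix $x$, one of its groups, and a member $y'$ of that group. For every member $y$,

$$Z_y\subseteq K_y\subseteq x+\Lambda(K_{y'}-K_{y'})\subseteq9\Lambda Z_{y'},$$

and symmetrically $Z_{y'}\subseteq9\Lambda Z_y$. So the representative $Z$ of $y$ satisfies $Z\subseteq18\Lambda Z_{y'}$ and $Z_{y'}\subseteq18\Lambda Z$.

Apply an affine map taking $Z_{y'}$ to $\mathbb B$, and write $Z=c+S\mathbb B$ with $S$ symmetric positive definite. Its nine parameters are $O(\Lambda)$, and its semi-axes are at least $1/(18\Lambda)$. Two such ellipsoids are close whenever $\|c-c'\|+\|S-S'\|\le1/(36\Lambda)$. The group thus uses $O(\Lambda^{18})$ representatives. ∎

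Put $\beta=\varepsilon^2/36$.

**Lemma 2.5** (Lines). If $\rho\le1$ and the neighbors of each $y$ split into $M$ sets, each within distance $\rho$ of a line, then $\mathrm{load}(G)=O(M\rho^\beta)$.

*Proof.* Let $\tau=\rho^{\varepsilon/36}$. Consider one such set of neighbors of $y$, with extreme points $p,p'$ along its line. The points whose coordinate along the line is within $\tau$ of an extreme form two sets of diameter at most $3\tau$. By Lemma 2.3, all edges of this kind together have load $O(M\tau^\varepsilon)=O(M\rho^\beta)$.

Every other point $x$ of the set is within $2\rho$ of $(1-\omega)p+\omega p'$ for some $\omega\in[\tau/2,1-\tau/2]$. For $z\in\mathbb B$, the function $D(\cdot,z)-D(\cdot,y)$ is affine and 2-Lipschitz. Also $0\le D(\cdot,y)\le\rho$ at $x,p,p'$. Hence

$$|D(x,z)-(1-\omega)D(p,z)-\omega D(p',z)|\le5\rho.$$

Set $K_x=\{z\in\mathbb B:D(x,z)\le2\rho\}$. If $x'$ is another such point and $z\in K_x$, the display gives $D(x',z)\le14\rho/\tau+5\rho\le19\rho/\tau$. By convexity, $y+\frac{\tau}{19}(z-y)\in K_{x'}$. Lemma 2.4 now applies with the sides exchanged and $\Lambda=19/\tau$. It gives load $O(M\rho^{\varepsilon/2})$. ∎

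**Lemma 2.6** (Planes). Suppose $\rho\le1$ and each $F_y$ contains a disc of radius $a$ in a plane $\Pi_y$. Suppose the neighbors of each $x$ split into $M$ groups such that $F_y$ is within $\rho$ of $\Pi_{y'}$ for all $y,y'$ in the same group. Then $\mathrm{load}(G)=O_a(M\rho^\varepsilon)$.

*Proof.* Let $K_y$ consist of the points of $\mathbb B$ within $\rho$ of $F_y$. On it, $D(\cdot,y)\le4\rho$. The set $K_{y'}-K_{y'}$ contains $\rho\mathbb B$ and the centered disc of radius $2a$ parallel to $\Pi_{y'}$. A vector of $K_y-K_y$ has component at most $2$ parallel to $\Pi_{y'}$ and at most $4\rho$ normal to it. Apply Lemma 2.4 with $\Lambda=1/a+4$. ∎

### 2.2 Hinged Sections

The next lemma describes flat convex sets that do not cross, and that meet like pages hinged along a common tangent line. We view them from above, in planar coordinates $(t,s)$.

Let $0<a\le1$ and $I_0=[-a/8,a/8]$, and let $G$ be a bipartite graph with the following data.

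- Each $x$ has a point $(t_x,s_x)$ with $t_x\in I_0$ and $s_x\le0$, and an affine function $L_x$ with $L_x(t_x)=s_x$.
- Each $y$ has a convex function $w_y:[-a/2,a/2]\to[-2,0]$ and an affine height function $h_y(t,s)$, with $\sigma_y:=\partial_sh_y\in[-1,1]$.

Put $\Omega_y=\{(t,s):t\in I_0,\ w_y(t)\le s\le0\}$. We assume three conditions, with error $\eta$.

- **[H1]** If $(x,y)\in G$, then $w_y(t_x)\le s_x$ and $L_x\le w_y+\eta$.
- **[H2]** If $(x,y),(x,y')\in G$, then for all $|t|\le2$ and all $s$,
$$|h_{y'}(t,s)-h_y(t,s)-(\sigma_{y'}-\sigma_y)(s-L_x(t))|\le\eta.$$
- **[H3]** For any $y,y'$, one of $h_y\le h_{y'}+\eta$ and $h_{y'}\le h_y+\eta$ holds throughout $\Omega_y\cap\Omega_{y'}$.

**Lemma 2.7.** Let $0<\gamma\le1/8$, let $J\ge1$ be an integer, and put $\rho=8(4\gamma)^J$. Suppose $\rho\le1$ and $\eta\le\rho^2/100$. Define

$$M_1=\log_2^J(32/\rho),\qquad M_2=10^JM_1\big(1+\log_{1+\gamma}(2/\rho)\big).$$

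Then $G=G_1\cup G_2$, where:

1. In $G_1$, the neighbors of each $x$ split into at most $M_1$ groups, within which $|\sigma_y-\sigma_{y'}|\le\rho$.
2. In $G_2$, the neighbors of each $y$ split into at most $M_2$ groups, within which $|s_{x'}-L_x(t_{x'})|\le2\rho$.

The accuracy $\rho$ has order $\gamma^J$, while the number of groups contains only one factor of order $1/\gamma$.

*Proof.* We partition the boundary of each set at $J$ scales, use the partitions to define the groups, and then argue by induction over the scales.

**Phase 1: Partitions.** Let $d_j=8(4\gamma)^j$ for $0\le j\le J$. Let $m_y$ be the second derivative of $w_y$, regarded as a measure. For an interval $I$, let $3I$ be its closed concentric triple. The *$j$-cells* of $y$ are the maximal dyadic subintervals $I$ of $I_0$ with

$$|I|\,m_y(3I)\le d_j.$$

On $3I_0$ the slopes of $w_y$ are at most $16/a$ in absolute value, so $|I_0|\,m_y(3I_0)\le8$. Thus $I_0$ is the only $0$-cell. For every $j$, the $j$-cells partition $I_0$, and their lengths belong to a fixed set of at most $\log_2(32/\rho)$ values. Number the $j$-cells of each length from left to right.

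Let $(x,y)\in G$ and $e=w_y-L_x$. By [H1], this convex function satisfies $e(t_x)\le0$ and $e\ge-\eta$. Let $I$ be the $j$-cell containing $t_x$, and let $l=|I|$. We need two facts.

*(i) If $t\in I$, then $e(t)\le d_j+\eta$.*

The secant slope of $e$ over $[t_x-l,t_x]$ is at most $\eta/l$, and over $[t_x,t_x+l]$ it is at least $-\eta/l$. Slopes vary by at most $d_j/l$ on $3I$. So $|e'|\le(d_j+\eta)/l$ on $I$, which proves (i).

*(ii) If $t$ lies in a different $j$-cell of length $l$, whose number is congruent to that of $I$ modulo 10, then $e(t)\ge d_j/2-2\eta$.*

By symmetry assume $t>t_x$. At least nine cells of length $l$ lie between the two. Let $\hat I$ be the dyadic parent of the fifth. By maximality $m_y(3\hat I)>d_j/(2l)$, and $3\hat I\subseteq[t_x+l,t-l]$. The left derivative of $e$ at $t_x+l$ is at least $-\eta/l$. Its right derivative at $t-l$ is therefore at least $(d_j/2-\eta)/l$. Since $e(t-l)\ge-\eta$, (ii) follows.

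**Phase 2: Groups.** The *profile* of an edge $(x,y)$ lists the lengths of the cells of $y$ that contain $t_x$, for $j=1,\dots,J$. There are at most $M_1$ profiles. If two edges at $x$ have the same profile, their cells containing $t_x$ are the same dyadic intervals.

A *witness* for $(x,y)$ is a neighbor $y'$ of $x$ such that $(x,y')$ has the same profile and $\sigma_{y'}-\sigma_y\ge\rho$. Let $G_1$ consist of the edges without a witness. Grouping them by profile proves part 1.

For each remaining edge, fix a witness and put $\kappa=\sigma_{y'}-\sigma_y\in[\rho,2]$. Group the remaining edges at $y$ by their profile, their $J$ cell numbers modulo 10, and $\lfloor\log_{1+\gamma}(\kappa/\rho)\rfloor$. There are at most $M_2$ groups.

**Phase 3: Induction.** Take $x_1,x_2$ in one group at $y$, with witnesses $y_1,y_2$. Write $t_i,s_i,L_i,\kappa_i$ for their data. By [H3], we may order them so that $h_{y_1}\le h_{y_2}+\eta$ on $\Omega_{y_1}\cap\Omega_{y_2}$.

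Let $v=\max(0,w_{y_1}(t_2)-s_2)$. The point $(t_2,s_2+v)$ lies in this intersection. Subtracting $h_y$ there and applying [H2] twice gives

$$\kappa_1\big(v+s_2-L_1(t_2)\big)\le\kappa_2v+3\eta.$$

We have $\kappa_2\le(1+\gamma)\kappa_1$, $\kappa_1\ge\rho$ and $w_y(t_2)\le s_2$. Hence

$$w_y(t_2)-L_1(t_2)\le\gamma v+3\eta/\rho. \tag{2}$$

We claim that $t_1$ and $t_2$ share a $j$-cell of $y$ for every $j$. This holds for $j=0$. Suppose it holds for some $j<J$. The shared cell is also a $j$-cell of $y_1$, because the profiles at $x_1$ agree.

Fact (i) for $(x_1,y_1)$ gives $w_{y_1}(t_2)\le L_1(t_2)+d_j+\eta$. Condition [H1] gives $s_2\ge w_y(t_2)\ge L_1(t_2)-\eta$. So $v\le d_j+2\eta$, and (2) yields

$$w_y(t_2)-L_1(t_2)\le d_{j+1}/4+4\eta/\rho<d_{j+1}/2-2\eta.$$

By (ii) and the definition of the groups, the two points share a $(j+1)$-cell. This proves the claim.

Finally, (i) at level $J$ and [H1] give $-\eta\le s_2-L_1(t_2)\le\rho+2\eta$. The same holds with the indices exchanged. ∎

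### 2.3 Proof of Theorem 2.1

We choose small constants in the order

$$a,\quad\gamma,\quad\theta,\quad\ell,\quad b,\quad\delta_0,$$

each sufficiently small in terms of $\varepsilon$, $\lambda$ and its predecessors. In particular, $\delta\le b\le(\theta\ell)^4$. The first two phases remove edges handled by Section 2.1. The third verifies [H1]–[H3] for the rest, and the fourth adds up the loads.

**Phase 1: Thin, solid and corner edges.** Call $(x,y)$ *thin* if the John ellipsoid of $F_y$ or of $N_x$ has middle semi-axis less than $a$. That section is within $3a$ of a line. By Lemma 2.5, the thin edges have load $O(a^\beta)$.

Call $(x,y)$ *solid* if all semi-axes of the John ellipsoid of $F_y$ are at least $b$. Lemma 2.4, with $K_y=F_y$ and $\Lambda=1/b$, bounds their load by $O(b^{-18}\delta^\varepsilon)$.

Call $(x,y)$ a *corner* unless there are unit vectors $e,e'$ with

$$\|e-e'\|\le\theta,\qquad x+\ell e\in F_y,\qquad x-\ell e'\in F_y. \tag{3}$$

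Fix $y$, and let $S$ be a maximal $\ell$-separated set of its corner neighbors. Split the unit sphere into $k=O(\theta^{-2})$ pieces of diameter at most $\theta$. Label each point of $S$ by the set of pieces that contain a direction from it to another point of $S$.

Suppose distinct $p,x\in S$ had equal labels. The direction $e'$ from $p$ to $x$ would share a piece with a direction $e$ from $x$ to a point of $S$. Convexity of $F_y$ would then give (3), a contradiction. Thus $|S|\le2^k$, and Lemma 2.3 bounds the load of the corners by $2^{O(\theta^{-2})}\ell^\varepsilon$.

Remove these three kinds of edges. Every remaining edge satisfies (3). Its section $F_y$ contains a disc of radius $a$, centered at a point $c_y$ in a plane $\Pi_y$, and lies within $3b$ of $\Pi_y$. Its section $N_x$ contains a disc of radius $a$, whose unit normal we call $\nu_x$.

**Phase 2: Ordering the sections.** Split the remaining edges into $O(a^{-6})$ classes. Within a class, we require that the normals of the planes $\Pi_y$ make angle at most $1/10$ with a fixed direction, that the points $c_y$ have diameter at most $a/4$, and that the points $x$ have diameter at most $a/8$.

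Work in one class and call the fixed direction vertical. Write $\bar z$ for the horizontal projection of $z$ and $z_3$ for its height. Each $\Pi_y$ is the graph of an affine function $h_y$ with $\|\nabla h_y\|\le1$, and

$$|z_3-h_y(\bar z)|\le4b\qquad\text{for }z\in F_y. \tag{4}$$

All projections $\bar F_y$ contain a common disc $\mathcal O$ of radius $a/2$. Call its center $o$.

For any $y,y'$ in the class, there is a unit vector $u$ such that

$$u\cdot(z'-z)\ge-30\sqrt b\qquad\text{for all }z\in F_y,\ z'\in F_{y'}. \tag{5}$$

If $\|y'-y\|\ge\delta/\sqrt b$, take the direction of $y'-y$ and use [P3]. Otherwise [P2] gives $D(z',y)\le4\delta/\sqrt b$. For a neighbor $x$ of $y$, convexity then puts $x+\frac{\sqrt b}{4}(z'-x)$ in $F_y$. The component of $z'-x$ normal to $\Pi_y$ is thus at most $24\sqrt b$, and that normal serves as $u$.

Apply (5) to points with $\bar z=o+\frac a2\bar u$ and $\bar z'=o$. This gives $2|u_3|\ge\frac a2(1-u_3^2)-30\sqrt b$, so $|u_3|\ge a/8$. Applying (5) to points with equal projections, and using (4), we obtain

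$$\operatorname{sign}(u_3)\,(h_{y'}-h_y)\ge-O_a(\sqrt b)\qquad\text{on }\bar F_y\cap\bar F_{y'}. \tag{6}$$

Call $(x,y)$ *interior* if $\bar F_y$ contains the disc of radius $\theta\ell$ about $\bar x$. For two interior edges $(x,y)$ and $(x,y')$, the affine function $h_{y'}-h_y$ satisfies (6) on this disc. At the center, its absolute value is at most $8b$. Its gradient is therefore $O_a(\sqrt b/(\theta\ell))=O_a(b^{1/4})$. By Lemma 2.6 with $M=1$, the interior edges have load $O_a(b^{\varepsilon/4})$. Remove them, and let $G$ be what remains of the class.

**Phase 3: A common tangent line.** Let $(x,y)\in G$, with $e,e'$ as in (3). For $z\in N_x$, property [P3] gives

$$\ell e\cdot(y-z)\ge-4\delta,\qquad-\ell e'\cdot(y-z)\ge-4\delta.$$

So $|e\cdot(y-z)|\le6\theta$. Letting $z$ range over the disc in $N_x$ shows that $e$ is within $O_a(\theta)$ of $\nu_x$ or $-\nu_x$. Consequently

$$\operatorname{dist}(x\pm\ell\nu_x,\,F_y)=O_a(\theta\ell). \tag{7}$$

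The direction $\nu_x$ does not depend on $y$.

By (4) and (7), the derivative of $z\mapsto z_3-h_y(\bar z)$ along $\nu_x$ is $O_a(\theta)$. It follows that $\|\bar\nu_x\|\ge1/2$, and that

$$h_y(\bar x+\tau\bar\nu_x)=(x+\tau\nu_x)_3+O_a(\theta)\qquad\text{whenever }|\tau|=O_a(1). \tag{8}$$

Since no edge of $G$ is interior, each $\bar x$ is at distance at least $a/2-\theta\ell$ from $o$. Choose orthonormal planar coordinates $(t,s)$ with origin $o$ and with one of these points on the negative $s$-axis. Every $\bar x=(t_x,s_x)$ then has $|t_x|\le a/8$ and $-2\le s_x<0$. Let $w_y$ be the lower boundary of $\bar F_y$ over $[-a/2,a/2]$. It is convex with values in $[-2,0]$, and $\Omega_y\subseteq\bar F_y$.

Again because the edge is not interior, there is an affine function $k$ with unit gradient such that $k\ge0$ on $\bar F_y$ and $k(\bar x)\le\theta\ell$. By (7), $|\nabla k\cdot\bar\nu_x|=O_a(\theta)$. Since $\mathcal O\subseteq\bar F_y$, we have $k(t_x,0)\ge3a/8$, and so $\partial_sk\ge a/8$.

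These bounds show that the line $\bar x+\mathbb R\bar\nu_x$ is the graph of an affine function $L_x$ of slope $O_a(1)$. They also give $k(t,L_x(t))=O_a(\theta)$ for $|t|\le2$. For $(t,s)\in\bar F_y$ we conclude that

$$0\le k(t,s)=\partial_sk\cdot(s-L_x(t))+O_a(\theta).$$

This proves [H1] with error $O_a(\theta)$.

For two edges at $x$, equation (8) shows that $h_{y'}-h_y=O_a(\theta)$ at $(t,L_x(t))$ for $|t|\le2$. Since both functions are affine, this is [H2]. Condition [H3] follows from (6). All three therefore hold with $\eta=O_a(\theta)$.

**Phase 4: Adding the loads.** Take $J=\lceil2/\beta\rceil$ and $\rho=8(4\gamma)^J$. Since $\theta$ is chosen after $\gamma$, we can ensure that $\eta\le\rho^2/100$ and apply Lemma 2.7.

Within a group of $G_1$, condition [H2] and (4) put $F_y$ within $O_a(\rho)$ of $\Pi_{y'}$. Lemma 2.6 gives load $O_a(M_1\rho^\varepsilon)$.

A group of $G_2$ projects to within $2\rho$ of a line, and lies within $3b$ of $\Pi_y$. It is thus within $O(\rho)$ of a line in $\mathbb R^3$. Lemma 2.5 gives load $O(M_2\rho^\beta)$.

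Since $\rho^\beta=O(\gamma^2)$, both bounds are $O_a(\gamma\log^{J+1}(1/\gamma))$. Summing over the classes and the removed edges, the total load is at most

$$O(a^\beta)+O_a\big(\gamma\log^{J+1}(1/\gamma)\big)+2^{O(\theta^{-2})}\ell^\varepsilon+O_a(b^{\varepsilon/4})+O(b^{-18}\delta^\varepsilon).$$

Choosing the constants in the stated order makes each term at most $\lambda/5$. ∎

## 3 A Sparse Network for the Slack

We now apply Theorem 2.1 recursively. Each application takes place on a grid of constant size, so the cover can be found by exhaustive search.

**Theorem 3.1.** Let $1/\varepsilon$ be a positive integer. Let $r$ be a slack with integer $f,g$ on the points of an $(n,\Delta,U)$-instance in $\mathbb R^3$. In $O_\varepsilon(n\Delta^{2\varepsilon})$ arithmetic operations we can build a directed graph $H$ with four layers, the first being $X$ and the last $Y$. Its arcs have nonnegative integer lengths, and

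$$r(x,y)\le\operatorname{dist}_H(x,y)\le3\,r(x,y)\qquad\text{for all }x\in X,\ y\in Y.$$

*Proof.* We describe how to process a nonempty block $A\times B$, starting with $X\times Y$.

**Normalization.** Fix $x_0\in A$ and $y_0\in B$. Successively choose $x_i\in A$ farthest from the affine hull of $x_0,\dots,x_{i-1}$, until the hull contains $A$. Write

$$x-x_0=\sum_i\alpha_i(x)(x_i-x_0),\qquad\omega_i(y)=(x_i-x_0)\cdot(y-y_0),$$

and pad both vectors with zeros to length three. Comparing components in the Gram–Schmidt basis gives $|\alpha_i|\le1+\sum_{j>i}|\alpha_j|$, so $\|\alpha(x)\|\le5$. Let $T=\max_{i,y}|\omega_i(y)|$, which is at most $\mathrm{tw}(A,B)$. Then

$$r(x,y)=f'(x)+g'(y)-\alpha(x)\cdot\omega(y),$$

where $f'(x)=f(x)-x\cdot y_0$ and $g'(y)=g(y)-x_0\cdot(y-y_0)$ are integers.

If $T=0$, create two vertices $u,v$. Add arcs $x\to u$, $u\to v$ and $v\to y$ of lengths $f'(x)-\min f'$, $\min f'+\min g'$ and $g'(y)-\min g'$. They represent $r$ exactly, and the block is finished.

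**Rounding.** Otherwise put $S=40T$ and take $\delta\le1$, to be specified below. The vectors $\alpha(x)/10$ and $\omega(y)/(4T)$ have norm at most $1/2$. Round them to the nearest points $\hat x,\hat y\in\mathbb B$ of the grid of side $\delta/16$. Then

$$|\alpha(x)\cdot\omega(y)-S\,\hat x\cdot\hat y|\le S\delta/8. \tag{9}$$

Let $\hat f(u)$ be the minimum of $f'$ over the points rounded to $u$, and define $\hat g(v)$ likewise. On the occupied grid points, put

$$R(u,v)=\hat f(u)+\hat g(v)-S\,u\cdot v+S\delta/8.$$

Applying (9) to the two minimizers shows that $R\ge0$. So $R/S$ is a slack.

Create fresh vertices for the occupied grid points on each side. Add arcs $x\to\hat x$, $u\to v$ and $\hat y\to y$ of lengths $f'(x)-\hat f(\hat x)$, $\lceil R(u,v)\rceil$ and $g'(y)-\hat g(\hat y)$. Before the ceiling is taken, the path from $x$ to $y$ has length between $r(x,y)$ and $r(x,y)+S\delta/4$.

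If $R(\hat x,\hat y)>S\delta$, then $r(x,y)>3S\delta/4$. The integer $r(x,y)$ is then at least $1$, so this path has length at most $3r(x,y)$.

**Recursion.** The other pairs correspond to edges of the slack $R/S$. Try $\delta=1,\frac12,\frac14,\dots$ until exhaustive search finds a cover of these edges with load at most $1/80$, and keep the arcs for that $\delta$. Loads are algebraic numbers, so the comparison can be made exactly. By Theorem 2.1, the search ends at a $\delta$ bounded below in terms of $\varepsilon$.

Pull the blocks of the cover back to $A\times B$ and process them recursively. There are $O_\varepsilon(1)$ children, and the work at the current block is $O_\varepsilon(|A|+|B|)$.

By (9), a grid block of twist $t$ pulls back to a block of twist at most $S(t+\delta)\le40\,\mathrm{tw}(A,B)(t+\delta)$. Hence every point $z$ of $A$ or $B$ satisfies

$$\sum_{\text{children containing }z}\mathrm{tw}(\text{child})^\varepsilon\le\tfrac12\,\mathrm{tw}(A,B)^\varepsilon.$$

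The root has twist at most $3\Delta^2$, and every block with $T>0$ has twist at least $1$. Each input point therefore lies in at most $2(3\Delta^2)^\varepsilon$ such blocks. This proves termination and the bound on the work.

Every path from $x$ to $y$ belongs to a single block and has length at least $r(x,y)$. Every pair is passed down the recursion until it receives a path of length at most $3r(x,y)$. ∎

## 4 An Exact Algorithm for $W_2^2$ in $\mathbb R^3$

A constant-factor approximation of the slack suffices for an exact algorithm, because we can rebuild the network each time the dual solution improves.

**Existing Result 4.1** (van den Brand et al., 2023). Consider a directed graph with $m$ arcs, integer demands and capacities bounded in absolute value by $U$, and integer costs bounded in absolute value by $C$. A minimum-cost flow can be computed deterministically in $m^{1+o(1)}\log U\log C$ time.

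**Theorem 4.2.** For every $\varepsilon>0$, an $(n,\Delta,U)$-instance in $\mathbb R^3$ can be solved deterministically in time

$$O_\varepsilon\big(n\,(n\Delta)^\varepsilon\log^{O(1)}U\big).$$

When $\Delta,U\le n^{O(1)}$, a single deterministic algorithm runs in $n^{1+o(1)}$ time.

*Proof.* We maintain a slack with integer $f,g$, starting from $f=3\Delta^2$ and $g=0$. Its *gap* is

$$\Gamma=\min_\pi\sum_{x,y}\pi_{xy}r(x,y).$$

This is a nonnegative integer, initially smaller than $C=3\Delta^2U+1$. It will never increase.

In each round, build $H$ by Theorem 3.1 and lower every arc length above $C$ to $C$. Compute a minimum-cost flow with supplies $p$ and demands $q$, and let $V$ be its cost. Capacities equal to $U$ impose no restriction, since $H$ is acyclic.

We have $\Gamma\le V\le3\Gamma$. For the upper bound, route an optimal plan along shortest paths. For the lower bound, consider an integral optimal flow. If it uses a shortened arc, it costs at least $C$. Otherwise its paths define a plan of total slack at most $V$.

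Suppose $V=0$. Decompose the flow into paths, which takes linear time because each has three arcs. The resulting plan is supported on zeros of $r$ and is optimal.

Otherwise we recover a dual solution. The residual graph of the uncapacitated problem has no negative cycle. Add a root with a zero-length arc to every vertex, and let $u$ denote distance from the root. To compute $u$, use Existing Result 4.1 to send one unit from the root to each vertex, with capacities equal to the number of vertices. The support of an optimal flow reaches every vertex and contains only shortest-path arcs, so one traversal gives $u$. By complementary slackness,

$$u(y)-u(x)\le3r(x,y),\qquad\sum_yq_yu(y)-\sum_xp_xu(x)=V.$$

For $i\in\{0,1,2\}$, put $u_i=\lfloor(u+i)/3\rfloor$. Since $r$ is integral, $u_i(y)-u_i(x)\le r(x,y)$. Also $u_0+u_1+u_2=u$, so some $i$ satisfies

$$\sum_yq_yu_i(y)-\sum_xp_xu_i(x)\ge V/3\ge\Gamma/3.$$

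Replace $f$ by $f+u_i$ and $g$ by $g-u_i$. The result is again a slack, with gap at most $2\Gamma/3$.

After $O(\log(\Delta U))$ rounds the gap is zero, and the algorithm stops. Each round changes $f$ and $g$ by at most $C$ times the number of vertices of $H$, so all numbers have $O_\varepsilon(\log(n\Delta U))$ bits. Each round solves two flow problems on $O_\varepsilon(n\Delta^{2\varepsilon})$ arcs. Rescaling $\varepsilon$ gives the first bound.

The construction is uniform in $\varepsilon$. For the second bound, interleave the runs with $\varepsilon=1,\frac12,\dots,1/\lceil\log n\rceil$ and stop when one finishes. ∎

**Corollary 4.3.** Let $P,Q$ be probability measures on $[0,1]^3$ with $n$ atoms in total. For every constant $c$, we can compute $W_2^2(P,Q)$ within additive error $n^{-c}$ in $n^{1+o(1)}$ time.

*Proof.* Round coordinates to multiples of $1/\Delta$ and masses to multiples of $1/U$, preserving total mass. The optimum changes by $O(1/\Delta+n/U)$. Apply Theorem 4.2 with polynomially large $\Delta$ and $U$. ∎

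### 4.1 The Four-Dimensional Case

Hopcroft's problem asks whether any of $n$ points in the plane lies on any of $n$ lines. The best known general bound is $O(n^{4/3})$ (Chan and Zheng, 2022).

**Proposition 4.4.** Hopcroft's problem with integer coordinates, slopes and intercepts bounded by $\Delta$ reduces in near-linear time to one $(O(n),\Delta^{O(1)},O(n))$-instance in $\mathbb R^4$.

*Proof.* Map a point $(u,v)$ to $x=(u^2,uv,v,u)$, and a line $v=su+t$ to $y=(-s^2,2s,2t,-2st)$. Then

$$(v-su-t)^2=v^2+t^2-x\cdot y$$

is a slack that vanishes exactly on incidences. Translating the vectors does not change optimal plans. An exact transport algorithm therefore decides whether weighted points and lines admit a plan supported on incidences.

Double all second coordinates, slopes and intercepts, and double $\Delta$. Put $W=10\Delta$. We form two groups of objects, each object having mass one unless stated otherwise. Masses of coinciding objects are added.

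- The first group contains each input point $(u,v)$, the line of slope one through it, and the point $(u+1-v,1)$ on that line. It also contains the horizontal line at height $1$, with mass $n-1$.
- The second group contains each input line, its point with first coordinate $W$, and the line joining that point to $z=(W+1,W^2)$. It also contains $z$, with mass $n-1$.

The first group has one excess unit of point mass. Removing any one input point lets the rest of that group be matched along incidences. Likewise, removing any one input line lets the second group be matched. So an input incidence gives a plan of zero slack.

Conversely, such a plan must match a point of the first group to a line of the second. Points at height $1$ miss the input lines by parity. The lines through $z$ have slope at least $W^2/2$ and pass below every point of the first group. The matched pair is therefore an input incidence. ∎

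## 5 Limitations

The result is asymptotic. The constants in Theorem 2.1 and the exhaustive search in Section 3 are far too large for an implementation. The dependence on the coordinate range is $\Delta^\varepsilon$ rather than polylogarithmic, so we do not obtain almost-linear time for exponentially large coordinates. The argument uses the bilinear form of the squared Euclidean cost and does not cover $W_1$. Finally, Proposition 4.4 is a reduction, not an unconditional lower bound.
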